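# Convergence Rates of Entropic Optimal Transport for Scale-Regular Singular Marginals: a Projection Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** For compactly supported marginals of finite entropy, entropic regularization raises the quadratic transport cost by $\frac d2\varepsilon\ln(1/\varepsilon)$ to leading order. We determine what replaces $d/2$ for a class of possibly singular marginals, called scale-regular. The class contains self-similar measures whose rotation group is finite or equal to $SO(d)$, with arbitrary overlaps, the laws of stationary ergodic digit expansions, and all probability measures absolutely continuous with respect to these. The coefficient is
$$\kappa=2\int_0^1\min_V\big[\theta\dim(\pi_V\mu_0)+(1-\theta)\dim(\pi_{V^\perp}\mu_1)\big]\,d\theta ,$$
where $V$ runs over linear subspaces and $\dim$ is the entropy dimension. The same number is the growth rate of the relative entropy of the entropic plan, and the logarithmic mean of its suboptimality divided by $\varepsilon$. If the source has a compactly supported density, the target may be any self-similar measure. When that target has positive dimension, we also find the exponent of the typical distance to the Brenier map. For $\mathcal C^2$ infinitesimally twisted costs and balanced marginals of dimensions $s_0,s_1$, such as self-similar measures with irreducible rotation groups, the coefficient is exactly $s_0s_1/(s_0+s_1)$.

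## Nomenclature

- $\Pi(\mu_0,\mu_1)$: transport plans; $(f,\gamma)=\int f\,d\gamma$.
- $H(\cdot\mid\cdot)$: relative entropy, with natural logarithms.
- $\mathsf H,\mathsf I$: Shannon entropy and mutual information, in bits.
- $[x]_p=\lfloor2^px\rfloor\in\mathbb Z^d$: the dyadic cube of level $p$ containing $x$. A real $p$ is rounded down.
- $\mathsf H_p(\mu)=\mathsf H([X]_p)$ for $X\sim\mu$.
- $\pi_V$: orthogonal projection onto the linear subspace $V$; $\pi_V\mu$ is the image measure.
- $C$: a constant independent of the scales, which may change from line to line.

## 1 Introduction

Let $\mu_0,\mu_1$ be compactly supported probability measures on $\mathbb R^d$ and let $c$ be a $\mathcal C^2$ cost. This paper concerns the behaviour, as $\varepsilon\to0$, of
$$OT_\varepsilon=\min_{\gamma\in\Pi(\mu_0,\mu_1)}(c,\gamma)+\varepsilon H(\gamma\mid\mu_0\otimes\mu_1).\tag{$\varepsilon$EOT}$$
We write $\gamma_\varepsilon$ for the minimizer and $\gamma_0$ for any minimizer at $\varepsilon=0$. The *suboptimality* is $(c,\gamma_\varepsilon)-OT_0$.

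Two extreme situations are well understood. When a marginal is finitely supported, the entropy stays bounded. The suboptimality is then exponentially small in the discrete case [5] and of order $\varepsilon^2$ in the regular semi-discrete case [1].

When both marginals have sufficiently integrable densities and the cost is non-degenerate, $OT_\varepsilon-OT_0\sim\frac d2\varepsilon\ln(1/\varepsilon)$ [4, 7]. Further terms are known under various assumptions [8, 20, 6], most recently in [2, 19]. Malamut and Sylvestre [16] separated the two parts of the objective. For marginals of finite entropy they showed that the entropy grows like $\frac d2\ln(1/\varepsilon)$, that the suboptimality is of order $\varepsilon$, and that $W_2(\gamma_\varepsilon,\gamma_0)\gtrsim\sqrt\varepsilon$. For the quadratic cost and finite Fisher information, they proved that the suboptimality is asymptotic to $d\varepsilon/2$.

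Between these extremes, the general results that we know are upper bounds. Carlier, Pegon and Tamanini [4, Proposition 3.1] bound the coefficient of $\varepsilon\ln(1/\varepsilon)$ by the smaller of the two entropy dimensions. Eckstein and Nutz [7] obtain bounds from quantization rates. The lower bounds of [4, 16] measure the volume around the $d$-dimensional Lipschitz graph given by Minty's trick [18, 17]. They do not see how a singular marginal is arranged in space.

Our purpose is to compute the number that replaces $d/2$. It is not a function of the dimensions of the marginals: it depends on the dimensions of their projections.

### 1.1 Main results

Set
$$D_\mu(V)=\limsup_{n\to\infty}\frac1n\mathsf H_n(\pi_V\mu),\qquad s_i=D_{\mu_i}(\mathbb R^d),$$
$$\kappa=2\int_0^1\inf_V\big[\theta D_{\mu_0}(V)+(1-\theta)D_{\mu_1}(V^\perp)\big]\,d\theta.\tag{1.1}$$
Roughly speaking, a measure is *scale-regular* if its small pieces project as well as the whole measure does. Precise definitions are in Section 1.2. Proposition 2.6 shows that the class contains the examples listed in the abstract.

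**Theorem** (Theorem 3.5). *Let the cost be quadratic. Assume that both marginals are scale-regular, or that $\mu_0$ has a density and $\mu_1$ is absolutely continuous with respect to an arbitrary self-similar measure. Then, as $\varepsilon\to0$,*
$$\frac{OT_\varepsilon-OT_0}{\varepsilon\ln(1/\varepsilon)}\to\kappa,\qquad\frac{H(\gamma_\varepsilon\mid\mu_0\otimes\mu_1)}{\ln(1/\varepsilon)}\to\kappa,\qquad\frac1{\ln(1/\varepsilon)}\int_\varepsilon^1\frac{(c,\gamma_r)-OT_0}{r}\,\frac{dr}r\to\kappa.\tag{1.2}$$

Nothing is assumed about the optimal plan, which need not be unique or induced by a map. For two densities, $\kappa=d/2$. For a density in the plane, a target uniform on a segment gives $\kappa=1/2$. The four-corner Cantor measure also has dimension one, but it gives $\kappa=2/3$. The mean in the third limit cannot be removed (Remark 3.6).

The second result replaces the length scale $\sqrt\varepsilon$.

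**Theorem** (Theorem 3.7). *In the previous theorem, assume that $\mu_0$ has a density and that $s_1>0$. Let $T$ be the Brenier map and*
$$\sigma=\max_{V\ne\{0\}}\frac{s_1-D_{\mu_1}(V^\perp)}{\dim V}.$$
*For $(X,Y)\sim\gamma_\varepsilon$, the ratio $\ln|Y-T(X)|/\ln\varepsilon$ tends to $1/(1+\sigma)$ in probability. Moreover $W_2(\gamma_\varepsilon,\gamma_0)\ge\varepsilon^{1/(1+\sigma)+o(1)}$.*

The third result treats general costs, for marginals with no unusually small projection. Such marginals are called *balanced*. Examples are densities, self-similar measures with irreducible rotation group, and the uniform measure on the Sierpiński gasket.

**Theorem** (Theorem 4.2). *Let $c$ be $\mathcal C^2$ and infinitesimally twisted, and let both marginals be balanced. Then (1.2) holds with $\kappa=s_0s_1/(s_0+s_1)$, and every optimal plan has entropy dimension $\max(s_0,s_1)$.*

Here and below $0/0=0$. All three results are of leading order only. We do not obtain the $O(\varepsilon)$ remainder known for finite entropy, nor an upper bound on $W_2(\gamma_\varepsilon,\gamma_0)$.

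### 1.2 Definitions and assumptions

All measures have compact support. Fix continuous Kantorovich potentials $\varphi,\psi$ and let $E=c-\varphi\oplus\psi\ge0$ be the duality gap. Then $(E,\gamma)=(c,\gamma)-OT_0$ for every plan. On the product of the supports,
$$E(x,y)+E(x',y')\ge c(x,y)+c(x',y')-c(x,y')-c(x',y).\tag{1.3}$$
For the quadratic cost $\frac12|x-y|^2$, the right-hand side is $-\langle x-x',y-y'\rangle$.

**Definition 1.1** (Lower profile). A function $a$ on linear subspaces, with values in $[0,d]$, is a *lower profile* of $\mu$ if for each $\delta>0$ there is a family $\mathcal M$ of probability measures on a common ball such that:

1. $\displaystyle\liminf_{\ell\to\infty}\inf_{\nu\in\mathcal M}\mathsf H_\ell(\pi_V\nu)/\ell\ge a(V)-\delta$ for every $V$;
2. for all large $p$, the measure $\mu$ is within total variation distance $\delta$ of a mixture of images of members of $\mathcal M$ under maps $x\mapsto z+2^{-p}x$.

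The measures in this mixture are called *pieces*.

**Definition 1.2.** The measure $\mu$ is *scale-regular* if $D_\mu$ is a lower profile of $\mu$. It is *balanced* if $V\mapsto D_\mu(\mathbb R^d)\dim V/d$ is a lower profile of $\mu$.

A probability measure $\nu$ is *self-similar* if $\nu=\sum_iw_i(S_i)_\#\nu$ for finitely many weights $w_i>0$ and maps $S_ix=r_iO_ix+t_i$, with $0<r_i<1$ and $O_i$ orthogonal. Its *rotation group* $\mathcal O$ is the closed group generated by the $O_i$. No separation condition is imposed.

We work under one of three hypotheses.

- **(H1)** The cost is quadratic and both marginals are scale-regular.
- **(H2)** The cost is quadratic and $\mu_0$ has a density. The measure $\mu_1$ is scale-regular or absolutely continuous with respect to a self-similar measure.
- **(H3)** Near the product of the supports, $c$ is $\mathcal C^2$ and *infinitesimally twisted*, meaning that $\nabla^2_{xy}c$ is invertible. Both marginals are balanced.

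Besides the chain rule and Pinsker's inequality, we use three standard facts.

- **(F1)** If $U$ is within $C2^{-p}$ of a function of $Z$, then $\mathsf H([U]_p\mid Z)=O(1)$. In particular, isometries change $\mathsf H_p$ by $O(1)$. So does replacing $\pi_V\mu$ by $\pi_{V'}\mu$ when $\|\pi_V-\pi_{V'}\|\le2^{-p}$.
- **(F2)** Entropy and conditional entropy are concave in the law. Conditioning on a variable with $J$ values changes an entropy or a mutual information by at most $\log_2J$.
- **(F3)** Two laws on $N$ points at total variation distance $\tau$ have entropies differing by at most $\tau\log_2N+1$.

## 2 Entropy of projections

This section is about the marginals alone. It provides an information inequality, the flag of subspaces on which the infimum in (1.1) is attained, and the examples.

### 2.1 The information carried by a tube

Suppose that an observation confines $X\sim\mu$ to a thin neighbourhood of a fibre of $\pi_V$. We show that it then carries $a(V)$ bits per scale, even if $V$ is itself random. The argument adapts the local entropy averages of Hochman and Shmerkin [15], with dyadic components as in [14].

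**Lemma 2.1.** *Let $a$ be a lower profile of $\mu$ and fix an orthonormal basis. After a suitable translation of $\mu$, the following holds for every $\delta>0$. There are integers $\ell(V)$ and a family of dyadic cubes, called good, such that*
$$\mathsf H([\pi_VX]_{p+\ell}\mid X\in Q)\ge\ell\,(a(V)-\delta)\tag{2.1}$$
*for $X\sim\mu$, every $V$, every $\ell\ge\ell(V)$ and every good cube $Q$ of level $p$. The total mass $e_p$ of the other cubes of level $p$ satisfies $\limsup_n\frac1n\sum_{p<n}e_p\le\delta$.*

*Proof.* Let $N_{p,r}$ be the set of points within $r2^{-p}$ of the boundary of a cube of level $p$. Lebesgue almost every point has coordinates that are normal in base 2. By Fubini's theorem we can translate $\mu$ so that $\mu$-almost every point does. Then $\limsup_n\frac1n\sum_{p<n}\mu(N_{p,r})\le2dr$ for all $r>0$.

Let $\lambda$ be small and take $\mathcal M$ from Definition 1.1 with $\lambda^2$ in place of $\delta$. Choose $k$ so that pieces at scale $2^{-p-k}$ have diameter at most $\lambda^22^{-p}$. For large $p$, take the mixture at that scale and delete the pieces that are not carried by a single cube of level $p$. The deleted pieces lie in $N_{p,\lambda^2}$, so the remaining measure $\mu'$ satisfies
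$$|\mu-\mu'|(\mathbb R^d)\le3\lambda^2+\mu(N_{p,\lambda^2}).$$
Call $Q$ good if $\mu(Q)>0$ and $|\mu-\mu'|(Q)\le\lambda\mu(Q)$. The upper mean of $(e_p)$ is then at most $(3+2d)\lambda$.

For good $Q$, the law $\mu(\cdot\mid Q)$ is within $2\lambda$ of a mixture of pieces. By (F1)–(F3), the left side of (2.1) is at least $\inf_{\nu\in\mathcal M}\mathsf H_{\ell-k}(\pi_V\nu)-C\lambda\ell-C$, where $C$ depends only on $d$. Take $\lambda$ small, and then $\ell(V)$ large. ∎

**Lemma 2.2.** *Keep the notation of Lemma 2.1. Let $F$ be spanned by some of the basis vectors. Fix $V_1,\dots,V_J\subset F$ and integers $\ell_j\ge\max(\ell(V_j),1/\delta)$.*

*Let $X\sim\mu$, a finite-valued $Z$, and $L\in\{0,\dots,J\}$ be random variables on one space. Let the subspace $V\subset F$ and the point $z$ be functions of $Z$. Suppose that for some integers $p,m\ge0$, on each event $\{L=j\}$ with $j\ge1$,*
$$\|\pi_V-\pi_{V_j}\|\le2^{-\ell_j},\qquad|\pi_V(X-z)|\le2d\,2^{-p-m}.\tag{2.2}$$
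*Then*
$$\mathsf I\big([\pi_FX]_{p+m};Z\bigm|[\pi_FX]_p\big)\ge m\sum_{j\ge1}\mathbb P(L=j)\,a(V_j)-C\delta m-d\sum_{l=p}^{p+m-1}e_l-C_*\sqrt m.\tag{2.3}$$
*Here $C$ depends only on $d$, and $C_*$ only on $d$, $J$ and $\ell_*=\max_j\ell_j$.*

*Proof.* Assume $m\ge1$ and write $X^F_l=[\pi_FX]_l$. A subscript $j$ on $\mathsf H,\mathsf I,\mathbb E$ denotes conditioning on $\{L=j\}$. By (F2), the left side of (2.3) is at least
$$\sum_{j\ge1}\mathbb P(L=j)\,\mathsf I_j(X^F_{p+m};Z\mid X^F_p)-\log_2(J+1).$$

Fix $j$ and put $\ell=\ell_j$. For $p\le l\le p+m-\ell$, let $\beta_l=[\pi_{V_j}(2^{-l-\ell}X^F_{l+\ell})]_{l+\ell}$. This is a function of $X^F_{l+\ell}$, at bounded distance from $[\pi_{V_j}X]_{l+\ell}$. Since
$$\pi_{V_j}X=\pi_VX+(\pi_{V_j}-\pi_V)\pi_FX,$$
(2.2) and (F1) give $\mathsf H_j(\beta_l\mid X^F_l,Z)\le C$. Hence
$$\mathsf I_j(X^F_{l+\ell};Z\mid X^F_l)\ge\mathsf H_j(\beta_l\mid X^F_l)-C\ge\mathsf H_j(\beta_l\mid[X]_l)-C.$$
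Each scale belongs to at most $\ell$ of these windows, so the chain rule gives
$$\mathsf I_j(X^F_{p+m};Z\mid X^F_p)\ge\frac1\ell\sum_{l=p}^{p+m-\ell}\big(\mathsf H_j(\beta_l\mid[X]_l)-C\big).\tag{2.4}$$

It remains to remove the conditioning on $L$. Let $\tau_l$ be the random total variation distance between the laws of $[X]_{l+\ell_*}$ given $([X]_l,L)$ and given $[X]_l$. Pinsker's inequality and the chain rule give
$$\sum_l\mathbb E\tau_l^2\le\sum_l\mathsf I([X]_{l+\ell_*};L\mid[X]_l)\le\ell_*\log_2(J+1).$$
Thus $\sum_{l=p}^{p+m-1}\mathbb E\tau_l\le C_*\sqrt m$. By (2.1) and (F3),
$$\mathsf H_j(\beta_l\mid[X]_l)\ge\ell(a(V_j)-\delta)-d\ell\,\mathbb E_j\big[\tau_l+\mathbf 1_{[X]_l\text{ not good}}\big]-C.$$
Insert this in (2.4), use $1/\ell\le\delta$, and sum over $j$. Extending the range of $l$ to $m$ terms costs at most $d\ell_*$. ∎

**Corollary 2.3.** *Let $a$ be a lower profile of $\mu$, let $X\sim\mu$ and fix $V$. Uniformly over events $B$ and integers $0\le p\le p'\le n$,*
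$$\mathbb P(B)\,\mathsf H([\pi_VX]_{p'}\mid[X]_p,B)\ge\mathbb P(B)(p'-p)\,a(V)-o(n).$$
*In particular $\liminf_n\mathsf H_n(\pi_V\mu)/n\ge a(V)$.*

*Proof.* By (F1) the translation is harmless. Apply Lemma 2.2 with $F=\mathbb R^d$, $J=1$, $V_1=V$ and $L=\mathbf 1_B$. Let $Z$ equal $[\pi_VX]_{p'}$ on $B$ and a dummy symbol elsewhere. The left side of (2.3) is at most $\mathsf H(Z\mid[X]_p)$, which is at most $1+\mathbb P(B)\mathsf H([\pi_VX]_{p'}\mid[X]_p,B)$. The error in (2.3) is at most $C\delta n+o(n)$, and $\delta$ is arbitrary. ∎

### 2.2 The flag of a pair of marginals

Given two functions $a,b$ on subspaces, set
$$\Phi_\theta(V)=\theta a(V)+(1-\theta)b(V^\perp),\qquad\Lambda(p,q)=\inf_V\big[p\,a(V)+q\,b(V^\perp)\big].$$

**Definition 2.4** (Adapted flag). Let $a,b$ be lower profiles of $\mu_0,\mu_1$. An *adapted flag* consists of subspaces $\{0\}=F_0\subsetneq\dots\subsetneq F_K=\mathbb R^d$ and numbers $1\ge\theta_1>\dots>\theta_K\ge0$ such that:

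1. both $F_{k-1}$ and $F_k$ minimize $\Phi_{\theta_k}$, for $1\le k\le K$;
2. $D_{\mu_0}(F_k)=a(F_k)$ and $D_{\mu_1}(F_k^\perp)=b(F_k^\perp)$, for $0\le k\le K$.

For such a flag put $a_k=a(F_k)-a(F_{k-1})\ge0$ and $b_k=b(F_{k-1}^\perp)-b(F_k^\perp)\ge0$. Property 1 gives $\theta_ka_k=(1-\theta_k)b_k$.

With $\theta_0=1$ and $\theta_{K+1}=0$, the space $F_k$ minimizes $\Phi_\theta$ at both ends of $[\theta_{k+1},\theta_k]$, hence on the whole interval. It follows that $\Lambda(\theta,1-\theta)=\sum_k\min(\theta a_k,(1-\theta)b_k)$. Corollary 2.3 gives $a\le D_{\mu_0}$ and $b\le D_{\mu_1}$, so by property 2 this function is also the integrand in (1.1). Therefore
$$\kappa=2\int_0^1\Lambda(\theta,1-\theta)\,d\theta=\sum_k\frac{a_kb_k}{a_k+b_k}=\sum_k\theta_ka_k=\sum_k(1-\theta_k)b_k.\tag{2.5}$$

A function $a$ is *submodular* if $a(V+V')+a(V\cap V')\le a(V)+a(V')$. The next lemma is a version of the Harder–Narasimhan filtration [13], or of the principal partition of a submodular function [11]. We include a proof because our functions are not continuous.

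**Lemma 2.5.** *Let $a,b$ be bounded, nondecreasing and submodular, and let them vanish at $\{0\}$. Each $\Phi_\theta$ has a unique minimizer $V(\theta)$ of least dimension. These spaces, together with $\mathbb R^d$, form a flag with property 1 of Definition 2.4.*

*Proof.* The function $\Phi_\theta$ is submodular. Let $\lambda$ be its infimum, and $k$ the least dimension in which its infimum is $\lambda$. In smaller dimensions $\Phi_\theta\ge\lambda+g$ for some $g>0$. Two distinct spaces of dimension $k$ therefore satisfy $\Phi_\theta(V)+\Phi_\theta(V')\ge2\lambda+g$. So exactly one space of dimension $k$ has value below $\lambda+g/2$, and that value is $\lambda$.

Let $\theta\ge\theta'$, $V=V(\theta)$ and $V'=V(\theta')$. Monotonicity and then submodularity give
$$\Phi_\theta(V)-\Phi_\theta(V\cap V')\ge\Phi_{\theta'}(V)-\Phi_{\theta'}(V\cap V')\ge\Phi_{\theta'}(V+V')-\Phi_{\theta'}(V')\ge0.$$
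Hence $V\subset V'$. The map $\theta\mapsto V(\theta)$ is thus monotone, takes finitely many values, and has $V(1)=\{0\}$. Its one-sided limits at $\theta$ minimize $\Phi_\theta$, so it is right-continuous. Take its jump points as the $\theta_k$, adding $\theta_K=0$ if $V(0)\ne\mathbb R^d$. ∎

The lemma applies to any limit of the functions $V\mapsto\mathsf H_n(\pi_V\mu)/n$, including limits along a non-principal ultrafilter. Indeed, up to $O(1)$ bits, the pair $([\pi_VX]_n,[\pi_{V'}X]_n)$ determines $[\pi_{V+V'}X]_n$, and each member of the pair determines $[\pi_{V\cap V'}X]_n$. Submodularity then follows from that of Shannon entropy, and monotonicity from (F1).

### 2.3 Self-similar measures and digit expansions

**Proposition 2.6.**

1. *Let $\mu\ll\nu$ and let $a$ be a lower profile of $\nu$. Then $a$ is a lower profile of $\mu$, and $D_\nu(V)=a(V)$ implies $D_\mu(V)=a(V)$. In particular, $\mu$ is scale-regular, or balanced, whenever $\nu$ is.*
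2. *If $\nu$ is self-similar, then $b(V)=\inf_{O\in\mathcal O}D_\nu(OV)$ is a lower profile of $\nu$. If $\mathcal O$ is finite or equal to $SO(d)$, then $\nu$ is scale-regular.*
3. *If $B\ge2$ is an integer and $(\omega_i)$ is a stationary ergodic process in $\{0,\dots,B-1\}^d$, then the law of $\sum_{i\ge1}B^{-i}\omega_i$ is scale-regular.*

Lebesgue measure on a cube is self-similar. Hence every compactly supported density is scale-regular and balanced, with $D_\mu(V)=\dim V$.

*Proof.* (1) Approximate $d\mu/d\nu$ in $L^1(\nu)$ by a compactly supported continuous $f\ge0$. Apply Definition 1.1 to $\nu$ with an error much smaller than $1/\|f\|_\infty$. For large $p$, the function $f$ is nearly constant on every piece. Reweighting the pieces by $f$ and normalizing gives the required approximation of $\mu$.

Now let $D_\nu(V)=a(V)$. If $d\mu/d\nu$ is bounded, write $\nu=\lambda\mu+(1-\lambda)\mu'$ with $0<\lambda<1$. Corollary 2.3 applies to both $\mu$ and $\mu'$, so concavity of entropy forces $D_\mu(V)=a(V)$. The general case follows by truncation and (F3).

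(2) Iterating the self-similarity writes $\nu$, at every small scale, as an exact mixture of pieces. The family $\mathcal M$ consists of the images of $\nu$ under $rO$, with $O\in\mathcal O$ and $\min_ir_i\le r\le1$.

Put $u_n=\inf_O\mathsf H_n(\pi_{OV}\nu)$. By concavity of conditional entropy,
$$\mathsf H_{p+n}(\pi_W\nu)\ge\mathsf H_p(\pi_W\nu)+u_n-C\qquad(W\in\mathcal OV).$$
For each $W$ in the orbit there is $p\ge1/\delta$ with $\mathsf H_p(\pi_W\nu)\ge p(b(V)-\delta)$. By (F1), this persists near $W$ up to a constant. The orbit is compact, so there is $p_*$ such that, for $n\ge p_*$,
$$u_n\ge\min_{1/\delta\le p\le p_*}\big[p(b(V)-C\delta)+u_{n-p}\big].$$
Hence $\liminf u_n/n\ge b(V)$, which proves the first claim. Scale-regularity follows whenever $D_\nu$ is constant on orbits.

Let $\phi$ be any limit of $V\mapsto\mathsf H_n(\pi_V\nu)/n$ along a non-principal ultrafilter. By (F1) and (F2),
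$$\phi(V)=\sum_iw_i\,\phi(O_i^{-1}V).\tag{2.6}$$
If $\mathcal O$ is finite, the maximum principle shows that $\phi$ is constant on orbits. So is $D_\nu$, the supremum of all such $\phi$.

If $\mathcal O=SO(d)$, we use two published results. The measure $\nu$ is exact dimensional [10]. Every $\pi_V\nu$ has lower Hausdorff dimension $\min(\dim V,\dim\nu)$ [9, Corollary 1.2], a theorem first proved under separation in [15]. That dimension bounds the entropy dimension from below, so $D_\nu(V)=\min(\dim V,\dim\nu)$.

(3) We take $B=2$. For other bases, use $B$-adic grids and add bounded dilations to $\mathcal M$. Let $\mu$ be the law in question. Extend the process to $\mathbb Z$ and let $\mathcal F_i$ be generated by $(\omega_j)_{j\le i}$. Let $\nu_i$ be the law of $\sum_{j\ge1}2^{-j}\omega_{i+j}$ given $\mathcal F_i$. This is a stationary ergodic sequence, as in Furstenberg's construction [12], and $\mu$ is a mixture of copies of $\nu_p$ at scale $2^{-p}$. The chain rule and concavity give, for $k\le\ell$,
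$$\frac1\ell\mathsf H_\ell(\pi_V\nu_0)\ge\frac1{k\ell}\sum_{i=0}^{\ell-k}\Big(\mathbb E\big[\mathsf H_k(\pi_V\nu_i)\bigm|\mathcal F_0\big]-C\Big).$$
By Birkhoff's theorem and bounded convergence, the right side tends almost surely to $(\mathbb E\mathsf H_k(\pi_V\nu_0)-C)/k$ as $\ell\to\infty$.

Egorov's theorem gives one event of probability at least $1-\delta$ on which this convergence is uniform, for each $k$ and each $V$ in a countable dense set. By (F1), the resulting lower bound extends to every $V$ with a larger $C$. Let $\mathcal M$ be the set of values of $\nu_0$ on this event. It satisfies Definition 1.1 with $a=D_\mu$, because
$$\mathsf H_k(\pi_V\mu)-\mathbb E\mathsf H_k(\pi_V\nu_0)\le\mathsf I(\omega_1,\dots,\omega_k;\mathcal F_0)+C=\mathsf H(\omega_1,\dots,\omega_k)-k\mathsf H(\omega_1\mid\mathcal F_0)+C=o(k).\qquad∎$$

**Proposition 2.7.** *Under each of (H1), (H2), (H3), the marginals have lower profiles with an adapted flag. Under (H2) one can take $a(V)=\dim V$, and under (H3) one can take $K=1$.*

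*Moreover, a self-similar measure $\nu$ is balanced if no proper nonzero subspace is invariant both under $\mathcal O$ and under the linear parts of the isometries preserving $\nu$.*

*Proof.* For a scale-regular measure, $D_\mu$ is a true limit by Corollary 2.3. Lemma 2.5 then settles the case of two scale-regular marginals.

Under (H3), take the profiles of Definition 1.2. Then $\Lambda(p,q)=\min(ps_0,qs_1)$, and we choose $\theta_1$ with $\theta_1s_0=(1-\theta_1)s_1$.

There remains the case where $a=\dim$ and $\mu_1\ll\nu$, with $\nu$ self-similar. Take $b$ and $\phi$ as in the previous proof. We have $\inf_O\phi(OV)\le b(V)\le\phi(V)$, so the pairs $(\dim,b)$ and $(\dim,\phi)$ define the same $\Lambda$.

Apply Lemma 2.5 to $(\dim,\phi)$. By (2.6), each $O_i^{-1}V(\theta)$ is again a minimizer, hence equals $V(\theta)$. The flag is therefore $\mathcal O$-invariant, and $b(F_k^\perp)=\phi(F_k^\perp)=D_\nu(F_k^\perp)$. By Proposition 2.6(1), it is adapted.

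The flag is also invariant under the symmetries of $\nu$. Under the assumption of the last statement it is therefore trivial. Then $\{0\}$ and $\mathbb R^d$ minimize the same $\Phi_\theta$, which gives $\phi(W)\ge D_\nu(\mathbb R^d)\dim W/d$ for all $W$. The same bound follows for $b$. ∎

**Remark 2.8.** Let $\mu_0$ be any density in the plane. By symmetry, the four-corner Cantor measure and the uniform measure on the equilateral Sierpiński gasket are balanced. They give $\kappa=2/3$ and $\kappa=\ln9/\ln12$.

If $\mu_1$ is a product of two binary Bernoulli measures of dimensions $s'\ge s''$, its smallest projection on a line has dimension $s''$. Then (1.1) gives $\kappa=\frac{s'}{1+s'}+\frac{s''}{1+s''}$. Targets of dimension one thus realize every value in $[1/2,2/3]$.

## 3 Rates for the quadratic cost

In this section the cost is quadratic. We first describe the argument.

Condition a nearly optimal pair $(X,Y)$ on a cell $([X]_p,[Y]_q)$ with $p+q\le n$. There are about $n^2$ pairs of scales $(p,q)$, but the first $n$ digits share only $O(n)$ bits. For most pairs, the next digits of $X$ and $Y$ are therefore almost independent.

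A product measure can satisfy the monotonicity inequality (1.3) with $E=0$ only if its factors live on orthogonal affine subspaces. So in a typical cell there is a subspace $V$ such that $\pi_VX$ and $\pi_{V^\perp}Y$ are almost constant. By Lemma 2.2, the mutual information then grows at rate at least $a(V)$ in $p$ and $b(V^\perp)$ in $q$.

This growth estimate takes the place of the quadratic detachment of [4, 16], and it yields both bounds. Integrated over all directions $(p,q)$, it bounds the entropy of the plan from below. Applied to cells elongated along the adapted flag, it shows that the cell of an optimal pair has small entropy, which provides a competitor.

### 3.1 Local orthogonality

Let $a,b$ be any lower profiles of $\mu_0,\mu_1$. Fix a flag $\{0\}=F_0\subsetneq\dots\subsetneq F_K=\mathbb R^d$ and put $G_k=F_k\cap F_{k-1}^\perp$. Choose an orthonormal basis made of bases of the $G_k$, and translate each marginal as in Lemma 2.1. Translations affect neither the suboptimality nor the relative entropy.

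A sequence of plans $\gamma^n\in\Pi(\mu_0,\mu_1)$ is *almost optimal* if $(E,\gamma^n)\le n^22^{-n}$ for large $n$. In Sections 3.1 and 3.2, $(X,Y)\sim\gamma^n$ for such a sequence. The sequence is arbitrary, so the estimates are uniform over these plans.

Let $X^k,Y^k$ be the components in $G_k$. For $\mathbf z=(p_1,q_1,\dots,p_K,q_K)$ with nonnegative entries, set
$$Z_{\mathbf z}=\big([X^k]_{p_k},[Y^k]_{q_k}\big)_{k\le K},\qquad h(\mathbf z)=\mathsf H(Z_{\mathbf z}).$$
We call $\mathbf z$ *admissible of level $t$* if $p_k+q_k=t$ for all $k$.

To select typical scales, let $R=\lfloor\sqrt n\rfloor$ and draw an admissible integer shift $\mathbf s$. Its entries $p_1,\dots,p_K$ are uniform in $[R,2R)$ and its level is uniform in $[3R,4R)$, all independently. We write $\operatorname{Av}$ for the average over $\mathbf s$. Entropies are always computed with $\mathbf s$ fixed.

**Lemma 3.1.** *Fix $\alpha<1$. Let $\mathbf z$ be an admissible integer vector of level at most $\alpha n$, and write $\mathbf w=\mathbf z+\mathbf s=(p_k,q_k)_k$. Let $\bar X,\bar Y$ be the conditional means given $Z_{\mathbf w}$. There are subspaces $U_k\subset G_k$, functions of $Z_{\mathbf w}$, such that*
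$$\operatorname{Av}\,\mathbb E\Big[4^{p_k}|\pi_{U_k}(X-\bar X)|^2+4^{q_k}|\pi_{G_k\cap U_k^\perp}(Y-\bar Y)|^2\Big]\to0\tag{3.1}$$
*as $n\to\infty$, uniformly in $\mathbf z$.*

*Proof.* *Step 1: near independence.* This step is a chain-rule pigeonhole argument of the kind used in correlation rounding [21]. Put $M=\lfloor R^{1/4}\rfloor$ and number the $2K$ vectors $X^k,Y^k$ by $i$. Let $\zeta_i$ consist of the next $M$ digits of the $i$-th vector, after those recorded in $Z_{\mathbf w}$.

The quantity $\Delta_i(\mathbf w)=\mathsf H(\zeta_i\mid Z_{\mathbf w})$ lies in $[0,dM]$. It is nonincreasing in every coordinate of $\mathbf w$ other than the $i$-th. Let $\mathbf v_i$ have $i$-th entry $0$, the other entry of the same pair $(p_k,q_k)$ equal to $2$, and all remaining entries equal to $1$. Then
$$\mathsf I\big(\zeta_i;(\zeta_{i'})_{i'\ne i}\bigm|Z_{\mathbf w}\big)\le\Delta_i(\mathbf w)-\Delta_i(\mathbf w+M\mathbf v_i).$$
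Since $\mathbf v_i$ is admissible, the laws of $\mathbf s$ and $\mathbf s+M\mathbf v_i$ are within $CM/R$ in total variation. The average of the right side is therefore at most $CM^2/R$.

Given $Z_{\mathbf w}$, let $\tau$ be the total variation distance between the law of $(\zeta_i)_i$ and the product of its marginals. The expected relative entropy between these two laws is at most the sum over $i$ of the informations above. Pinsker's inequality gives $\operatorname{Av}\mathbb E\tau\le CM/\sqrt R$.

*Step 2: orthogonality.* Condition on $Z_{\mathbf w}$ and let $t$ be the level of $\mathbf w$. The vectors
$$\xi^k=2^{p_k}X^k-[X^k]_{p_k},\qquad\eta^k=2^{q_k}Y^k-[Y^k]_{q_k}$$
lie in unit cubes. Write $\mathbb E^\otimes$ for expectation under the product of their $2K$ conditional laws. This product is within $C(\tau+2^{-M})$ of their true conditional law in the distance $W_1$.

With tildes denoting an independent copy, put $\Gamma_k=\langle\xi^k-\tilde\xi^k,\eta^k-\tilde\eta^k\rangle$ and $\Gamma=\sum_k\Gamma_k$. By admissibility, $\Gamma=2^t\langle X-\tilde X,Y-\tilde Y\rangle$. Hence (1.3) bounds the negative part of $\Gamma$:
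$$\mathbb E^\otimes\Gamma_-\le\chi:=2^{t+1}\,\mathbb E[E(X,Y)\mid Z_{\mathbf w}]+C(\tau+2^{-M}).\tag{3.2}$$

Under the product law, the $\Gamma_k$ are independent, symmetric and bounded by $d$. Let $A_k,B_k$ be the conditional covariance matrices of $\xi^k,\eta^k$. By Jensen's inequality,
$$4\operatorname{tr}(A_kB_k)=\mathbb E^\otimes\Gamma_k^2\le d\,\mathbb E^\otimes|\Gamma_k|\le d\,\mathbb E^\otimes|\Gamma|\le2d\chi.$$
Let $U_k$ be spanned by the eigenvectors of $A_k$ with eigenvalue at most $\sqrt\chi$. Then $\operatorname{tr}(\pi_{U_k}A_k)\le d\sqrt\chi$. Also $A_k\ge\sqrt\chi\,\pi_{G_k\cap U_k^\perp}$, so $\operatorname{tr}(\pi_{G_k\cap U_k^\perp}B_k)\le d\sqrt\chi$.

The left side of (3.1) is thus at most $2d(\operatorname{Av}\mathbb E\chi)^{1/2}$. It tends to zero by Step 1, by almost optimality, and because $t\le\alpha n+4R$. ∎

### 3.2 Bounds on the entropy

Define
$$\Psi(\mathbf z)=\sum_{k=1}^K\Big(\mathsf H([\pi_{F_k}X]_{p_k})+\mathsf H([\pi_{F_{k-1}^\perp}Y]_{q_k})\Big)-h(\mathbf z).$$
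For the trivial flag, $K=1$, this is the mutual information $\mathsf I([X]_p;[Y]_q)$. The next proposition is the main estimate of the paper.

**Proposition 3.2.** *Let $\mathbf z,\mathbf z'$ be real admissible vectors of level at most $1$. Assume that $\mathbf z\le\mathbf z'$ coordinatewise and that both satisfy $p_1\ge\dots\ge p_K$. Then*
$$\Psi(n\mathbf z')-\Psi(n\mathbf z)\ge n\sum_{k=1}^K\Lambda(p_k'-p_k,\,q_k'-q_k)-o(n).$$

*Proof.* Changing one argument of $\Psi$ by one unit changes $\Psi$ by $O(1)$, and $\Lambda$ is Lipschitz. We may therefore perturb $\mathbf z$ and $\mathbf z'$. Taking a small convex combination with one fixed vector, we arrange that both have positive entries, level below $1$, and strictly decreasing $p_k$. We may also assume that $\mathbf z'-\mathbf z$ is rational.

Fix $\delta>0$. For each $k$, the set of subspaces $V$ with $F_{k-1}\subset V\subset F_k$ is compact. Cover it by finitely many balls $\|\pi_V-\pi_{V_j}\|<2^{-\ell_j}$ centred in it. We take $\ell_j\ge1/\delta$ at least as large as the thresholds of Lemma 2.1 for $(\mu_0,V_j)$ and for $(\mu_1,V_j^\perp)$.

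Next fix a large integer $m$ such that $\mathbf m=m(\mathbf z'-\mathbf z)=(m_k,m_k')_k$ has integer entries. These lie in $[0,m]$. Let $\mathbf z_0$ be an admissible integer vector within $O(1)$ of $n\mathbf z$, and consider
$$\mathbf w=\mathbf z_0+i\mathbf m+\mathbf s,\qquad0\le i<\lfloor n/m\rfloor.$$
In the rest of the proof, $p_k,q_k$ denote the entries of $\mathbf w$. For large $n$ they satisfy $p_k\ge p_{k+1}+m$ and $q_{k+1}\ge q_k+m$.

In particular, $Z_{\mathbf w}$ determines $[\pi_{F_k}X]_{p_k}$ and $[\pi_{F_{k-1}^\perp}Y]_{q_k}$. Subadditivity of entropy gives
$$h(\mathbf w+\mathbf m)-h(\mathbf w)\le\sum_k\Big(\mathsf H([\pi_{F_k}X]_{p_k+m_k}\mid Z_{\mathbf w})+\mathsf H([\pi_{F_{k-1}^\perp}Y]_{q_k+m_k'}\mid Z_{\mathbf w})\Big).$$
Hence $\Psi(\mathbf w+\mathbf m)-\Psi(\mathbf w)$ is at least the sum over $k$ of
$$\mathsf I\big([\pi_{F_k}X]_{p_k+m_k};Z_{\mathbf w}\bigm|[\pi_{F_k}X]_{p_k}\big)+\mathsf I\big([\pi_{F_{k-1}^\perp}Y]_{q_k+m_k'};Z_{\mathbf w}\bigm|[\pi_{F_{k-1}^\perp}Y]_{q_k}\big).\tag{3.3}$$

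Fix $k$, take $U_k$ from Lemma 3.1, and put $V=F_{k-1}\oplus U_k$. Then $V^\perp=F_k^\perp\oplus(G_k\cap U_k^\perp)$. Set $L=0$ if the bracket in (3.1) exceeds $4^{-m}$. Otherwise let $L$ be the index of the first ball containing $V$. By Markov's inequality, $\operatorname{Av}\mathbb P(L=0)\to0$ uniformly in $i$.

On $\{L\ne0\}$, the gaps between consecutive entries of $\mathbf w$ give
$$|\pi_V(X-\bar X)|\le2d\,2^{-p_k-m},\qquad|\pi_{V^\perp}(Y-\bar Y)|\le2d\,2^{-q_k-m}.$$
Lemma 2.2 therefore applies to both terms of (3.3), *with the same label $L$*. For every $j$ we have $m_ka(V_j)+m_k'b(V_j^\perp)\ge\Lambda(m_k,m_k')$. So (3.3) is at least
$$\mathbb P(L\ne0)\,\Lambda(m_k,m_k')-C\delta m-C_*\sqrt m-d\sum_{l=p_k}^{p_k+m_k-1}e_l-d\sum_{l=q_k}^{q_k+m_k'-1}e_l',$$
where $e_l$ and $e_l'$ belong to $\mu_0$ and $\mu_1$.

Sum over $i$ and $k$, and average over $\mathbf s$. For fixed $k$ and $\mathbf s$, the ranges of $l$ in each sum are disjoint and lie in $[0,n)$. The increments of $\Psi$ telescope, and removing the shift costs $O(R+m)$. Since $\Lambda$ is positively homogeneous, we obtain the claimed inequality with an error of at most $(C\delta+C_*m^{-1/2}+o(1))n$. The constant $C_*$ does not depend on $m$. Let $n\to\infty$, then $m\to\infty$, then $\delta\to0$. ∎

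The lower bound needs no adapted flag. It holds for arbitrary marginals and any lower profiles.

**Proposition 3.3.** *For almost optimal plans,*
$$\liminf_n\frac{\mathsf I(X;Y)}n\ge2\bar\Lambda,\qquad\bar\Lambda:=\int_0^1\Lambda(\theta,1-\theta)\,d\theta.$$

*Proof.* Put $u(p,q)=\frac1n\mathsf I([X]_{np};[Y]_{nq})$, with $u=0$ for $p<0$, and $\bar u(r)=\int_0^1u(r\theta,r(1-\theta))\,d\theta$. Fix $\lambda\in(0,1)$. Proposition 3.2 with $K=1$ and bounded convergence give
$$\bar u(1)-\bar u(1-\lambda)\ge\lambda\bar\Lambda-o(1),\qquad\bar u(1-\lambda)\ge(1-\lambda)\bar\Lambda-o(1).$$
Consequently $\bar u(1)-(1-\lambda)\bar u(1-\lambda)\ge\lambda(2-\lambda)\bar\Lambda-o(1)$.

The difference $u(p,q)-u(p-\lambda,q)$ is a conditional mutual information divided by $n$, so it is nondecreasing in $q$. Since $r\bar u(r)=\int_0^ru(p,r-p)\,dp$,
$$\begin{aligned}\bar u(1)-(1-\lambda)\bar u(1-\lambda)&=\int_0^1\big[u(p,1-p)-u(p-\lambda,1-p)\big]dp\\&\le\int_0^1\big[u(p,1)-u(p-\lambda,1)\big]dp=\int_{1-\lambda}^1u(p,1)\,dp\le\frac\lambda n\,\mathsf I(X;Y).\end{aligned}$$
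Divide by $\lambda$, let $n\to\infty$ and then $\lambda\to0$. ∎

**Proposition 3.4.** *Assume that the flag is adapted, and let $\mathbf z^*=(\theta_k,1-\theta_k)_k$. For almost optimal plans, $h(n\mathbf z^*)\le\kappa n+o(n)$.*

*Proof.* Apply Proposition 3.2 between $0$ and $\mathbf z^*$, noting that $\Psi(0)=O(1)$. The two properties of an adapted flag give
$$\limsup_n\frac{h(n\mathbf z^*)}n\le\sum_k\Big[\theta_ka(F_k)+(1-\theta_k)b(F_{k-1}^\perp)-\Phi_{\theta_k}(F_k)\Big]=\sum_k(1-\theta_k)b_k.$$
This equals $\kappa$ by (2.5). ∎

### 3.3 Rates of convergence

From now on we use the profiles and the flag of Proposition 2.7, and we set $n=\lfloor\log_2(1/\varepsilon)\rfloor$.

**Theorem 3.5.** *Under (H1) or (H2), the three limits (1.2) hold, with $\kappa$ given by (1.1).*

*Proof.* Write
$$g(\varepsilon)=\frac{OT_\varepsilon-OT_0}\varepsilon=\min_\gamma\Big[\frac{(E,\gamma)}\varepsilon+H(\gamma\mid\mu_0\otimes\mu_1)\Big].$$
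For the upper bound we use a variant of the block approximation of [3]. Let $(X,Y)\sim\gamma_0$, and let $(\tilde X,\tilde Y)$ be a conditionally independent copy given $Z_{n\mathbf z^*}$. The law $\gamma'$ of $(X,\tilde Y)$ is a plan. Exchangeability and the shape of the cells give
$$(E,\gamma')=\frac12\sum_k\mathbb E\langle X^k-\tilde X^k,Y^k-\tilde Y^k\rangle\le C2^{-n}.$$
Data processing gives $\mathsf I(X;\tilde Y)\le h(n\mathbf z^*)$. By Proposition 3.4, $g(\varepsilon)\le(\kappa+o(1))\ln(1/\varepsilon)$.

In particular $(E,\gamma_\varepsilon)\le Cn2^{-n}$, so the entropic plans are almost optimal. Proposition 3.3 and (2.5) give
$$g(\varepsilon)\ge H(\gamma_\varepsilon\mid\mu_0\otimes\mu_1)\ge(\kappa-o(1))\ln(1/\varepsilon).$$
This proves the first two limits.

As a function of $1/\varepsilon$, $g$ is concave with supergradient $(E,\gamma_\varepsilon)$. Hence
$$g(\varepsilon)-g(1)=\int_\varepsilon^1\frac{(E,\gamma_r)}r\,\frac{dr}r,\tag{3.4}$$
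and the third limit follows. ∎

**Remark 3.6.** The ratio $(E,\gamma_\varepsilon)/\varepsilon$ need not converge. Let $\mu_0=\mu_1=\mu$ be the uniform two-branch Cantor measure on $[0,1]$ with ratio $r=1/100$. Then $\kappa=\ln2/(2\ln100)<0.08$.

Coupling independently inside each interval of generation $j$ gives $g(5r^{2j})\le j\ln2+0.1$. On the other hand, Jensen's inequality gives $g(\varepsilon)\ge-\ln\iint e^{-|x-y|^2/2\varepsilon}d\mu\,d\mu$. Pairs that first separate at generation $i+1$ have mass $2^{-i-1}$ and distance at least $r^i/2$. Therefore
$$g(r^{2j}/40)\ge(j+1)\ln2-\ln\Big(1+\sum_{k\ge0}2^ke^{-5r^{-2k}}\Big)\ge(j+1)\ln2-0.01.$$
By (3.4), $\limsup(E,\gamma_\varepsilon)/\varepsilon\ge0.58/\ln200>0.1$, whereas a limit would have to equal $\kappa$.

### 3.4 Distance to the Brenier map

Assume (H2) and $s_1>0$, so that $a_k=\dim G_k$ and $\theta_1<1$. Since $\{0\}$ and $F_1$ both minimize $\Phi_{\theta_1}$,
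$$\sigma=\max_{V\ne\{0\}}\frac{s_1-D_{\mu_1}(V^\perp)}{\dim V}=\frac{b_1}{a_1}=\frac{\theta_1}{1-\theta_1}\in(0,1].$$
Put $\rho=1-\theta_1=1/(1+\sigma)$. Then $\theta_1\le\rho<1$.

**Theorem 3.7.** *Assume (H2) and $s_1>0$. For every $\delta>0$,*
$$\gamma_\varepsilon\big(\varepsilon^{\rho+\delta}\le|y-T(x)|\le\varepsilon^{\rho-\delta}\big)\to1,$$
*and $W_2(\gamma_\varepsilon,\gamma_0)\ge\varepsilon^{\rho+\delta}$ for all small $\varepsilon$.*

*Proof.* Let $p=\lfloor\theta_1n\rfloor$ and $q=\lfloor\rho n\rfloor$. We have $\Lambda(\theta_1,\rho)=\rho s_1$. Proposition 3.2 with the trivial flag therefore gives, for almost optimal plans,
$$\mathsf H([Y]_q\mid[X]_p)=o(n).\tag{3.5}$$

*Upper bound.* For each cube $Q$ of level $p$, list the cubes of level $q$ whose conditional probability given $X\in Q$ is at least $2^{-\delta n}$, under $\gamma_\varepsilon$ or under $\gamma_0$. Each list has at most $2^{\delta n+1}$ members. Let $(X,Y)\sim\gamma_\varepsilon$. By (3.5) and Markov's inequality, with probability tending to one, both $Y$ and $T(X)$ lie in listed cubes and $E(X,Y)\le n^32^{-n}$. Also $E(X,T(X))=0$.

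Take two cubes listed for $Q$ whose centres $y,y'$ satisfy $|y-y'|\ge2^{4\delta n-q}$. Consider the points $x\in Q$ for which each of the two cubes contains a point where $E(x,\cdot)\le n^32^{-n}$. For two such points $x,\tilde x$, apply (1.3) with both assignments of the cubes. This gives
$$|\langle x-\tilde x,y-y'\rangle|\le Cn^32^{-n}.$$
These points thus lie in a slab that occupies a fraction at most $Cn^32^{-4\delta n}$ of $Q$.

Summing over pairs and over $Q$, the exceptional set has Lebesgue measure at most $Cn^32^{-2\delta n}$. Its $\mu_0$-measure tends to zero by absolute continuity. Hence $|Y-T(X)|\le C2^{4\delta n-q}$ with probability tending to one, and $\delta$ is arbitrary.

*Lower bound.* Write $[Y]_{\mathbf q}=([Y^k]_{q_k})_k$, and similarly for $X$. If $0=q_0\le q_1\le\dots\le q_K\le n$ and $B$ is any event, the chain rule and Corollary 2.3 give
$$\mathbb P(B)\mathsf H([Y]_{\mathbf q}\mid B)\ge\sum_k\mathbb P(B)\,\mathsf H\big([\pi_{F_{k-1}^\perp}Y]_{q_k}\bigm|[Y]_{q_{k-1}},B\big)\ge\mathbb P(B)\sum_kq_kb_k-o(n).\tag{3.6}$$
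Now take $p_k=\theta_kn$ and $q_k=(1-\theta_k)n$. Because $\mu_0$ has a density,
$$\mathsf H([X]_{\mathbf p})\ge\mathsf H([X]_n)-\sum_ka_k(n-p_k)-C=\kappa n-o(n).$$
Proposition 3.4 then yields $\mathsf H([Y]_{\mathbf q}\mid[X]_n)=o(n)$ under $\gamma_\varepsilon$.

Let $\mathbf q'$ be $\mathbf q$ with its first entry raised to $q'=(\rho+\delta)n$. For small $\delta$ its entries are still nondecreasing and at most $n$. Couple $(X,Y)\sim\gamma_\varepsilon$ with $(X',Y')\sim\gamma_0$ in any way, and let
$$A=\{|X-X'|+|Y-Y'|\le2^{-q'}\}.$$
Apply (3.5) to $\gamma_0$ with $q'/\rho$ in place of $n$. Since $\theta_1\le\rho$, this and (F1) give
$$\mathbb P(A)\,\mathsf H([Y]_{q'}\mid[X]_n,A)\le\mathsf H([Y']_{q'}\mid[X']_{q'})+C=o(n).$$
The pair $([Y]_{\mathbf q},[Y]_{q'})$ determines $[Y]_{\mathbf q'}$. Combining the two conditional entropy bounds with (3.6), we obtain
$$\begin{aligned}\mathsf I(X;Y)+1&\ge\mathbb P(A)\,\mathsf I([X]_n;[Y]_{\mathbf q'}\mid A)+\mathbb P(A^c)\,\mathsf I([X]_n;[Y]_{\mathbf q}\mid A^c)\\&\ge\kappa n+\mathbb P(A)\,\delta b_1n-o(n).\end{aligned}$$
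Theorem 3.5 gives $\mathsf I(X;Y)=\kappa n+o(n)$, and $b_1>0$. Hence $\mathbb P(A)\to0$.

The choice $(X',Y')=(X,T(X))$ gives the lower bound on $|Y-T(X)|$. A $W_2$-optimal coupling, with $\delta/2$ in place of $\delta$, gives the bound on $W_2$. ∎

## 4 Rates for infinitesimally twisted costs

We now assume (H3) and take $K=1$. When the marginals are translated, the cost is translated with them. On a small cell, a twisted cost pairs $x$ and $y$ through an invertible matrix that depends on the cell. Orthogonality is then replaced by a condition on dimensions, which suffices for balanced marginals.

**Lemma 4.1.** *Under (H3), with the notation of Lemma 3.1, there are subspaces $V,V'$, functions of $Z_{\mathbf w}$, such that $\dim V+\dim V'=d$ and, uniformly in $\mathbf z$,*
$$\operatorname{Av}\,\mathbb E\big[4^p|\pi_V(X-\bar X)|^2+4^q|\pi_{V'}(Y-\bar Y)|^2\big]\to0.$$

*Proof.* Since $p,q\ge R$, the cells have diameter tending to zero. Let $N$ be the value of $-\nabla^2_{xy}c$ at a point of the cell. On cells of positive mass, $N$ and $N^{-1}$ are uniformly bounded. Integrating the mixed derivative gives, uniformly for points of the cell,
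$$c(x,y)+c(x',y')-c(x,y')-c(x',y)=-\langle x-x',N(y-y')\rangle+o(2^{-p-q}).\tag{4.1}$$

Step 1 of Lemma 3.1 does not involve the cost. In Step 2, replace $\eta$ by $N\eta$. By (1.3) and (4.1), inequality (3.2) holds with an extra $o(1)$ in $\chi$. The rest of that step, with constants depending on $\|N\|$, gives a subspace $V$ such that $\pi_V\xi$ and $\pi_{V^\perp}N\eta$ have conditional variance at most $C\sqrt\chi$. Take $V'=N^{\mathsf T}V^\perp$, and use $|\pi_{V'}v|\le\|N^{-1}\|\,|\pi_{V^\perp}Nv|$. ∎

**Theorem 4.2.** *Under (H3), the three limits (1.2) hold with $\kappa=s_0s_1/(s_0+s_1)$. Every optimal plan satisfies $\mathsf H_n(\gamma_0)/n\to\max(s_0,s_1)$.*

*Proof.* Here $a(V)=s_0\dim V/d$ and $b(V)=s_1\dim V/d$. Whenever $\dim V+\dim V'=d$,
$$p\,a(V)+q\,b(V')\ge\Lambda(p,q)=\min(ps_0,qs_1).$$
In the proof of Proposition 3.2, cover the compact set of such pairs by finitely many products of balls centred at pairs $(V_j,V_j')$. Use Lemma 4.1 in place of Lemma 3.1, and $V_j'$ in place of $V_j^\perp$. The cost entered that proof only through Lemma 3.1. So Proposition 3.2 holds for $K=1$, and Propositions 3.3 and 3.4 follow.

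By (4.1), the competitor in the proof of Theorem 3.5 satisfies
$$(E,\gamma')=\tfrac12\mathbb E\big[c(X,\tilde Y)+c(\tilde X,Y)-c(X,Y)-c(\tilde X,\tilde Y)\big]\le C2^{-n}$$
when $0<\theta_1<1$. If $\theta_1\in\{0,1\}$, one side of the cell has size $2^{-n}$, and the same bound follows because $c$ is Lipschitz on the product of the supports. The rest of that proof is unchanged, and (2.5) gives the value of $\kappa$.

Finally, apply Proposition 3.2 to $\gamma_0$ between $0$ and $(\frac12,\frac12)$, with $2n$ in place of $n$. It gives $\mathsf I([X]_n;[Y]_n)\ge n\min(s_0,s_1)-o(n)$, hence $\mathsf H_n(\gamma_0)\le n\max(s_0,s_1)+o(n)$. The reverse inequality follows from $\mathsf H_n(\gamma_0)\ge\mathsf H_n(\mu_i)$ and Corollary 2.3. ∎

The last assertion is a counterpart, for balanced singular marginals, of the theorem of McCann, Pass and Warren [17] that optimal plans lie on $d$-dimensional Lipschitz manifolds. For these marginals, every optimal plan has the smallest entropy dimension that a coupling can have.

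## References

1. J. Altschuler, J. Niles-Weed, A. Stromme, Asymptotics for semidiscrete entropic optimal transport, *SIAM J. Math. Anal.* 54 (2022).
2. C. Cardoso-Perelló, A. González-Sanz, M. Nutz, Sharp asymptotics for regularized optimal transport, arXiv:2607.18191.
3. G. Carlier, V. Duval, G. Peyré, B. Schmitzer, Convergence of entropic schemes for optimal transport and gradient flows, *SIAM J. Math. Anal.* 49 (2017).
4. G. Carlier, P. Pegon, L. Tamanini, Convergence rate of general entropic optimal transport costs, *Calc. Var. Partial Differential Equations* 62 (2023).
5. R. Cominetti, J. San Martín, Asymptotic analysis of the exponential penalty trajectory in linear programming, *Math. Programming* 67 (1994).
6. G. Conforti, L. Tamanini, A formula for the time derivative of the entropic cost and applications, *J. Funct. Anal.* 280 (2021).
7. S. Eckstein, M. Nutz, Convergence rates for regularized optimal transport via quantization, *Math. Oper. Res.* 49 (2024).
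8. M. Erbar, J. Maas, M. Renger, From large deviations to Wasserstein gradient flows in multiple dimensions, *Electron. Commun. Probab.* 20 (2015).
9. K. Falconer, X. Jin, Exact dimensionality and projections of random self-similar measures and sets, *J. London Math. Soc.* 90 (2014); arXiv:1212.1345.
10. D.-J. Feng, H. Hu, Dimension theory of iterated function systems, *Comm. Pure Appl. Math.* 62 (2009).
11. S. Fujishige, *Submodular Functions and Optimization*, 2nd ed., Elsevier, 2005.
12. H. Furstenberg, Ergodic fractal measures and dimension conservation, *Ergodic Theory Dynam. Systems* 28 (2008).
13. G. Harder, M. S. Narasimhan, On the cohomology groups of moduli spaces of vector bundles on curves, *Math. Ann.* 212 (1975).
14. M. Hochman, On self-similar sets with overlaps and inverse theorems for entropy, *Ann. of Math.* 180 (2014).
15. M. Hochman, P. Shmerkin, Local entropy averages and projections of fractal measures, *Ann. of Math.* 175 (2012).
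16. H. Malamut, M. Sylvestre, Convergence rates of the regularized optimal transport: disentangling suboptimality and entropy, *SIAM J. Math. Anal.* 57 (2025); arXiv:2306.06940.
17. R. McCann, B. Pass, M. Warren, Rectifiability of optimal transportation plans, *Canad. J. Math.* 64 (2012).
18. G. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* 29 (1962).
19. L. Nenna, B. Pass, P. Pegon, L. Tocquec, First-order Γ-expansion for entropic optimal transport with non-degenerate costs, arXiv:2610.10257.
20. S. Pal, On the difference between entropic cost and the optimal transport cost, *Ann. Appl. Probab.* 34 (2024).
21. P. Raghavendra, N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, *Proc. SODA* (2012).
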